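# Fairness over a Season in Virtual Power Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A virtual power plant (VPP) aggregator buys energy from consumers at personalized prices. Chen, Kim, Elmachtoub, and Xu (2026) show, for two consumers with quadratic costs, that a profitable aggregator cannot equalize energy provision, price, and utility in one event. We ask whether it can do so over a season of identical events, measuring energy as a share of capacity and price as total payment per unit of total energy. We assume known costs, uncapped prices in individual events, and a market quota no smaller than the largest capacity. For any number of consumers with smooth, increasing, strictly convex costs, one inequality characterizes the fairness tolerances that some season attains. Let $r>1$ be the ratio of the largest capacity to the smallest. When consumers share a quadratic comfort function, all three metrics can be equalized if and only if $r<\sqrt2$. No common comfort function permits this when $r\ge2$, and the constant 2 is best possible. For quadratic comfort and a quota that exceeds average dispatch by at least the largest capacity, we determine the number of events needed and sharp bounds on volume and price. In that setting, we also give conditions under which joint energy and price fairness harms no consumer and raises social welfare.

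## 1. Introduction

A VPP aggregator pays households to discharge batteries or reduce consumption, and sells the pooled energy to an upper-level market. Since households differ in flexibility, profit-maximizing prices treat them differently. Chen et al. (2026) study three remedies: equal shares of capacity (energy fairness), equal pay per unit (price fairness), and equal net benefit (utility fairness). Their Theorem 2 shows that, in a single event with two consumers, imposing all three leaves no profit. They therefore analyze the criteria one at a time.

A household, however, takes part in many events, and its seasonal statement reports totals. Two households can reach the same totals through many shallow calls or a few deep ones. Because costs are convex, these patterns yield different utilities, which gives the aggregator an instrument that a single event lacks. This leads to our question: *when can energy, price, and utility fairness hold together over a season, and how close can they come otherwise?*

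### 1.1. Summary of Main Contributions and Implications

We repeat the pricing game of Chen et al. over identical events and apply the fairness metrics to seasonal totals. Costs are known, individual prices are uncapped, and the quota covers the largest capacity.

- For any number of consumers with smooth, increasing, strictly convex costs, we characterize the attainable fairness tolerances. In particular, any two criteria can hold exactly with positive profit (Theorem 1).
- Under a common comfort function, the condition is a lower bound on the product of three tolerances. Perfect fairness requires a capacity ratio $r<2$. Under quadratic comfort, it is attainable exactly when $r<\sqrt2$ (Theorem 2).
- Under quadratic comfort, and with a quota margin of one largest capacity, we find the exact threshold on $r$ for each season length (Theorem 3). We also find sharp bounds on the volume and price of a perfectly fair season (Theorem 4).
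- In the same setting, we find the cheapest way to procure a given volume under joint energy and price fairness. We give conditions under which this pair harms no consumer and raises social welfare (Theorem 5).

These results have three implications for regulators.

1. **The measurement window is part of the mandate.** Criteria that conflict in every event can be compatible over a season.
2. **Perfect fairness requires narrow capacity tiers.** Under a common comfort function, no amount of averaging equalizes all three metrics for two households whose capacities differ by a factor of two.
3. **Energy and price fairness can be imposed together.** Both can be checked from capacities and bills, without observing costs.

### 1.2. Related Literature

*Fairness in pricing.* Cohen et al. (2022) introduce price, demand, and surplus fairness and establish their incompatibility under deterministic prices. Xu et al. (2023) use random prices to equalize both the expected offered price and the expected accepted price of two groups. They also remark that randomization can reconcile pairs of the criteria of Cohen et al. The idea of averaging is theirs, and our price metric is their substantive fairness. We determine how far averaging can go when all three metrics are constrained.

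*Fairness in VPP operations.* Our model and criteria come from Chen et al. (2026), who list multi-period fairness as a direction for future work. Chen and Xu (2026) constrain dispatch within each period and study the effect on future participation. Rhodes and Mathieu (2026) separate physical fairness from the fairness of payments in the design of operating envelopes. Neither of these two papers addresses the joint feasibility of the three criteria.

*Price variation and scheduling.* Oi (1961) observed that a price-taking supplier benefits from price variation. Convex envelopes are a standard way to describe what averaging achieves (e.g., Kamenica and Gentzkow 2011). To respect the quota, we use a standard opposite-ordering argument from the matrix balancing problem studied by Coffman and Yannakakis (1984).

## 2. Framework and Preliminaries

### 2.1. Consumer and Aggregator Models

Consumers $i\in[N]:=\{1,\dots,N\}$ have capacities $0<\bar D_1\le\dots\le\bar D_N$, with $r:=\bar D_N/\bar D_1>1$. At price $p$, consumer $i$ obtains
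$$u_i(p):=\max_{0\le D\le\bar D_i}\{pD-C_i(D)\}$$
and provides the maximizer $d_i(p)$. The response is positive exactly when $p$ exceeds the start-up cost $c_i:=C_i'(0)$.

A **season** consists of a finite number $T$ of events and prices $p_{it}\ge0$. The responses $D_{it}=d_i(p_{it})$ must satisfy the quota $\sum_iD_{it}\le D_{\mathrm s}$ in every event. Every consumer must provide positive energy in at least one event. The aggregator resells energy at price $\pi$.

**Assumption 1 (Model assumptions).** *The following hold throughout.*

- *Each $C_i$ is known, nondecreasing, strictly convex, and continuously differentiable, with $C_i(0)=0$.*
- *Costs and capacities are the same in all events.*
- *$D_{\mathrm s}\ge\bar D_N$ and $\pi>\max_ic_i$.*

We use two special cases. In the **common-comfort model**, $C_i(D)=f(\bar D_i)-f(\bar D_i-D)$, where $f'$ is positive, continuous, and strictly decreasing on $[0,\bar D_N]$. The **stylized model** of Chen et al. takes $f(Q)=bQ-aQ^2/2$ with $a>0$ and $b>a\bar D_N$, so that
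$$C_i(D)=\tfrac12aD^2+c_iD,\qquad c_i=b-a\bar D_i.$$

### 2.2. Fairness Metrics

The seasonal energy ratio, price, and utility of consumer $i$ are
$$e_i=\frac{\sum_tD_{it}}{T\bar D_i},\qquad \bar p_i=\frac{\sum_tp_{it}D_{it}}{\sum_tD_{it}},\qquad U_i=\frac1T\sum_tu_i(p_{it}).$$
For $T=1$, these are the metrics of Chen et al. A season is *energy*, *price*, or *utility fair* if the corresponding metric is equal across consumers. It is *perfectly fair* if all three are.

For partial fairness, fix $0\le p\le p'$ and $\tau_E,\tau_U\ge1$, and require
$$p\le\bar p_i\le p',\qquad e_i\le\tau_Ee_j,\qquad U_i\le\tau_UU_j\qquad\text{for all }i,j.\tag{1}$$
We use ratios for energy and utility because appending idle events makes their additive gaps arbitrarily small.

### 2.3. Performance Measures

Profit per event is $\Pi=\sum_i(\pi-\bar p_i)e_i\bar D_i$. Total consumer utility is $U=\sum_iU_i$, social welfare is $\Pi+U$, and consumer Nash welfare (CNW) is $\sum_i\log U_i$. The *profit-only* benchmark maximizes single-event profit subject to the quota and may exclude consumers.

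## 3. Theoretical Analysis with General Costs

All proofs appear in the Appendix.

### 3.1. Attainable Fairness Tolerances

Define the utility per unit of energy as $s_i(p)=u_i(p)/d_i(p)$ for $p>c_i$, and set $s_i(p)=0$ otherwise. Let $\sigma_i$ be the largest convex function on $\mathbb R$ that lies below $s_i$. Lemma 1 describes the utilities that are compatible with a given bill.

**Lemma 1 (Utility at a Given Average Price).**

1. *Every season satisfies $\sigma_i(\bar p_i)\le U_i/(e_i\bar D_i)<\bar p_i-c_i$.*
2. *Suppose $\sigma_i(q)<v<q-c_i$. For every sufficiently large $H$, some finite price sequence gives consumer $i$ total energy $H$, total payment $qH$, and total utility $vH$.*

The upper bound is approached through many shallow calls, which cost nearly $c_i$ per unit. One full call at a high price delivers the rest of the payment.

**Theorem 1 (Fairness Frontier).** *A season satisfying (1) exists if and only if*
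$$\max_i\ \bar D_i\,\sigma_i(p)\;<\;\tau_E\tau_U\,\min_i\ \bar D_i\,(p'-c_i).\tag{2}$$
*In particular, any two of the three criteria can hold exactly with positive profit.*

In a single event of the stylized model, by contrast, no two criteria are compatible unless all capacity is dispatched. A common price gives consumer $N$ more utility than consumer 1 and, short of full dispatch, a higher energy ratio. A common ratio $\theta<1$ gives the unequal utilities $a\theta^2\bar D_i^2/2$.

### 3.2. Possibility of Perfect Fairness Across Criteria

Under a common comfort function, only the smallest and largest capacities matter.

**Theorem 2 (Capacity Thresholds).** *Consider the common-comfort model. For $c_1<p\le p'$, let $\tau_P=(p'-c_1)/(p-c_1)$.*

1. *A season satisfying (1) exists if and only if*
$$\tau_E\,\tau_P\,\tau_U>\Gamma(p):=\frac{r\,\sigma_N(p)}{p-c_1}.$$
2. *The infimum of $\Gamma(p)$ over comfort functions and prices is $r-1$. Hence some comfort function admits a perfectly fair season if and only if $r<2$.*
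3. *In the stylized model, $\inf_p\Gamma(p)=\min\{r^2/2,\,r\}$. Hence a perfectly fair season exists if and only if $r<\sqrt2$. It can have positive profit if and only if, in addition,*
$$\pi>b-a\bar D_1\frac{2-r^2}{2-r}.$$

Once prices are measured above the highest start-up cost, the three tolerances are interchangeable. On the frontier, tightening one by some factor requires loosening the product of the other two by the same factor.

To see where $\sqrt2$ comes from, fix the average price at $b$. The smallest consumer earns less than $a\bar D_1$ per unit. The largest earns at least $a\bar D_N/2$ per unit, and energy fairness gives that consumer $r$ times as many units. Equal utility then requires $r^2/2<1$. Theorem 2 shows that no other price raises this threshold.

### 3.3. Alternative Instruments and Metrics

*Bonuses.* Nonnegative bonuses, counted in both payment and utility, do not change the frontier. Since $\sigma_i$ is convex and lies below $(p-c_i)^+$, its slope is at most one. Lemma 1(1) therefore survives adding the same amount to the price and to the utility per unit.

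*Absolute energy.* Chen et al. define energy fairness through ratios, although the proof of their Theorem 2 compares absolute amounts. For absolute amounts, the proof of Theorem 1 gives (2) with each factor $\bar D_i$ replaced by 1. This divides $\Gamma$ by $r$, so the stylized threshold becomes $r<2$.

*Offered prices.* If all $c_i>0$, average offered prices can be equalized as well. Append enough idle events, with refused offers in $[0,\min_ic_i]$ chosen to equalize the sums of offers. This preserves (1).

## 4. Theoretical Analysis of the Stylized Model

Theorem 1 does not restrict the length of a season or the volume traded. We now determine both for perfect fairness in the stylized model. Call $\theta\in(0,1)$ **admissible** if
$$\theta\sum_i\bar D_i+\bar D_N\le D_{\mathrm s}.$$
Without the term $\bar D_N$, this inequality is necessary for a common energy ratio $\theta$. Admissibility thus asks for a margin of one household, which is small in a large pool.

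### 4.1. Length of a Perfectly Fair Season

**Theorem 3 (Number of Events).** *In the stylized model, a perfectly fair season with $T$ events exists only if $T\ge3$ and*
$$r^2\le2-\frac{k+T/k-2}{T-1}\quad\text{for some }k\in[T].\tag{3}$$
*Conversely, if $T\ge3$ and (3) holds with $k/T$ admissible, there is a perfectly fair season with $T$ events, energy ratio $k/T$, and price $b$.*

Subject to admissibility, the largest capacity ratios are as follows.

| Events $T$ | 3 | 4 | 9 | 25 | 100 |
|---|---|---|---|---|---|
| Largest $r^2$ | $5/4$ | $4/3$ | $3/2$ | $5/3$ | $20/11$ |

Since $k+T/k\ge2\sqrt T$, every perfectly fair season satisfies
$$T\ge\left(\frac{r^2}{2-r^2}\right)^2.\tag{4}$$
For $r<\sqrt2$ and square $T\ge4$, this is equivalent to (3). The required length therefore diverges quadratically as $r$ approaches $\sqrt2$.

### 4.2. Volume and Price Under Perfect Fairness

**Theorem 4 (Volume and Price).** *In the stylized model, the common energy ratio $\theta$ and price $\bar p$ of a perfectly fair season satisfy*
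$$\theta<2-r^2\qquad\text{and}\qquad\bar p>b-a\bar D_1\frac{2-r^2-\theta}{2-r}.\tag{5}$$
*Conversely, if $\theta$ is admissible, $\bar p\le b$, and (5) holds, then perfectly fair seasons with these values exist for all sufficiently large $T$.*

Perfect fairness thus leaves more than a fraction $r^2-1$ of capacity unused, however high the market price. The reason is that energy and price fairness make payments proportional to capacity, so only costs can equalize utilities. The smallest consumer must be called shallowly and the largest deeply, and shallow calls are possible only at low volume.

### 4.3. Joint Energy and Price Fairness

Without utility fairness, no restriction on $r$ remains. Let $\theta^\dagger=(\pi-c_1)/(2a\bar D_1)$. This is consumer 1's profit-only energy ratio when neither that consumer's capacity nor the quota binds.

**Theorem 5 (Energy and Price Fairness).** *In the stylized model, consider seasons of $T$ events that are both energy and price fair.*

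1. *If $\theta$ is admissible and $T\theta\ge1$, the lowest common price at ratio $\theta$ is $c_1+a\theta\bar D_1$. Every season attaining it offers consumer 1 this price in each event and satisfies*
$$U_i\ge\tfrac12a\theta\bar D_i\big(\bar D_i-(1-\theta)\bar D_1\big)\quad\text{for all }i.$$
2. *If $\theta^\dagger$ is admissible and $T\theta^\dagger\ge1$, every most profitable such season has ratio $\theta^\dagger$. Relative to the profit-only benchmark, the following hold.*
   - *If $\theta^\dagger\ge1/4$, no consumer loses utility, and every consumer with $\bar D_i>\bar D_1$ gains. Total consumer utility and CNW increase.*
   - *If $\theta^\dagger\ge3/4$, social welfare also increases.*

Under both criteria, profit is a fixed multiple of the profit earned from the least flexible consumer. The aggregator therefore optimizes for that consumer and extends the same terms to everyone.

Either criterion alone behaves differently. In the interior, slack-quota case of Chen et al. (Theorems 3 and 4), price fairness harms the less flexible consumer. In the same case, binding energy fairness harms one of the two consumers and lowers social welfare.

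## 5. Numerical Illustration and Case Study

*A perfectly fair season.* Figure 1 of Chen et al. uses $a=1$, $b=5$, $\pi=8.5$, $(\bar D_1,\bar D_2)=(3,4)$, and $D_{\mathrm s}=6.93$. Here $r=4/3$, so (4) requires at least 64 events. The following season attains that bound.

| Consumer | Prices over 64 events | Total energy | Total payment | Total utility |
|---|---|---|---|---|
| 1 | $7/3$ in events 1–63, then $71/3$ | 24 | 120 | 64 |
| 2 | $5$ in events 1–8, then $0$ | 32 | 160 | 64 |

Both consumers have energy ratio $1/8$, average price 5, and utility 1 per event. The quota holds in every event, and $\Pi=49/16$. By Theorem 4, the supremum of profit over perfectly fair seasons is $49/9$, about 22% of the profit-only value.

*The Norwegian calibration.* Chen et al. estimate capacities $0.907$, $2.692$, and $4.991$ for clusters of 505, 497, and 231 households. They use $a=0.0408$, $b=4.5686$, and $\pi=5$. Since $r\approx5.50$, perfect fairness is impossible under every common comfort function. Under the estimated one, $\Gamma$ is decreasing, so every price-fair season with nonnegative profit has $\tau_E\tau_U>\Gamma(5)\approx6.26$.

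Energy and price fairness together need only two events at their volume of 80% of capacity, provided the quota has a margin of 0.22% over that volume. We compare the cheapest such season, given by Theorem 5(1), with profit-only pricing at the same volume. Profit falls by about 4.9%, and total consumer utility rises by at least 32%. However, the smallest cluster loses 36% of its utility. Theorem 5(2) does not apply here because $\theta^\dagger>1$.

## 6. Conclusion

Measuring fairness over a season replaces the single-event impossibility result with an exact frontier. Under Assumption 1, any two criteria are compatible. All three are compatible in the stylized model exactly when capacities lie within a factor strictly below $\sqrt2$, and near that threshold the season must be long and the volume low.

Our analysis relies on identical events, known costs, and consumers who evaluate each event separately. Time-varying capacities, caps on individual prices, and battery constraints that link events may each move the frontier and merit further study.

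## Appendix. Proofs

**Proof of Lemma 1.** Drop the index $i$ and let $A(D)=C(D)/D$. Strict convexity gives $A(D)>c$ for $D>0$. Thus
$$0\le\sigma(p)\le s(p)=p-A(d(p))<p-c\qquad\text{for }p>c.\tag{6}$$
Also, $\sigma=0$ on $(-\infty,c]$. Being finite and convex, $\sigma$ is therefore continuous and nondecreasing.

*Part 1.* Let $\lambda_t=D_t/\sum_{t'}D_{t'}$, which is positive only if $p_t>c$. Then $\bar p=\sum_t\lambda_tp_t$ and $U/(e\bar D)=\sum_t\lambda_ts(p_t)$. Jensen's inequality for $\sigma$ gives the lower bound, and (6) gives the upper bound.

*Part 2.* The hypothesis implies $q>c$. The target cost per unit is $\gamma:=q-v>c$.

*Step 1: choosing call sizes.* For $p>c$, let $\tilde\sigma(p)$ be the infimum of $\sum_j\lambda_js(q_j)$ over finite convex combinations $p=\sum_j\lambda_jq_j$ with all $q_j>c$. This function is convex, lies between $0$ and $s$, and tends to $0$ as $p\downarrow c$. Its extension by zero is therefore convex on $\mathbb R$, so $\tilde\sigma\le\sigma$.

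Since $v>\sigma(q)$, some such combination with mean $q$ has $\sum_j\lambda_js(q_j)<v$. Equivalently, $\sum_j\lambda_jA(d(q_j))>\gamma$. Choose $\delta_j\in(0,d(q_j))$ close enough to $d(q_j)$ that
$$\gamma':=\sum_j\lambda_jA(\delta_j)>\gamma.$$
Because $C'(\delta_j)<C'(d(q_j))\le q_j$, we also have $q':=\sum_j\lambda_jC'(\delta_j)<q$. Every sufficiently large $H>\bar D$ then satisfies
$$C(\bar D)+c(H-\bar D)<\gamma H<\gamma'(H-\bar D)-\sum_jC(\delta_j)\tag{7}$$
and $(q-q')H\ge\bar D\,C'(\bar D)$. Fix such an $H$.

*Step 2: matching energy and cost.* Consider dispatch vectors consisting of one event at $\bar D$ and, for each $j$, a block of $n$ events. The amounts in block $j$ lie in $[0,\delta_j]$ and sum to $\lambda_j(H-\bar D)$. For large $n$, these vectors form a nonempty convex set, and each has total energy $H$.

Setting as many entries of each block as possible to $\delta_j$ gives a total cost at least the right side of (7). Spreading each block evenly gives a total cost that tends to the left side of (7) as $n\to\infty$. For large $n$, the intermediate value theorem yields a vector with total cost exactly $\gamma H$.

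*Step 3: matching payment.* Within the blocks, induce each positive amount $D$ with price $C'(D)$ and each zero with price $0$. These payments total at most $q'H$. The balance needed to reach $qH$ is therefore at least $\bar D\,C'(\bar D)$. In the remaining event, offer this balance divided by $\bar D$, which induces $\bar D$. Total utility is $qH-\gamma H=vH$. ∎

**Proof of Theorem 1.** *Necessity.* By (1), Lemma 1(1), and the monotonicity of $\sigma_i$, all $i,j$ satisfy
$$\bar D_i\sigma_i(p)\le\frac{U_i}{e_i}\le\tau_E\tau_U\frac{U_j}{e_j}<\tau_E\tau_U\bar D_j(p'-c_j).$$

*Sufficiency.* Choose $z_0>0$ strictly between the two sides of (2). For $\xi\in[0,1]$, put
$$q(\xi)=p+\xi(p'-p),\qquad z(\xi)=z_0(\tau_E\tau_U)^{-\xi}.$$
For each $i$, consider the relatively open subsets of $[0,1]$
$$I_i=\{\xi:\bar D_i\sigma_i(q(\xi))<z(\xi)\},\qquad J_i=\{\xi:z(\xi)<\bar D_i(q(\xi)-c_i)\}.$$
We have $0\in I_i$ and $1\in J_i$. If $\xi\notin I_i$, then $\sigma_i(q(\xi))>0$, so $q(\xi)>c_i$, and (6) gives $\xi\in J_i$. The two sets thus cover $[0,1]$. By connectedness, they share a point $\xi_i$.

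For one sufficiently large $L$, apply Lemma 1(2) to every consumer with
$$q=q(\xi_i),\qquad v=z(\xi_i)/\bar D_i,\qquad H=L\,\tau_E^{\xi_i}\bar D_i.$$
Run the resulting sequences one after another, offering price $0$ to all other consumers. The quota holds because $D_{\mathrm s}\ge\bar D_N$. If $T$ is the total length, then
$$\bar p_i=q(\xi_i),\qquad e_i=\frac LT\tau_E^{\xi_i},\qquad U_i=\frac{Lz_0}T\tau_U^{-\xi_i},$$
and (1) follows.

*Pairs of criteria.* Choose $p'\in(\max_ic_i,\pi)$, so that profit is positive. With $p=p'$, condition (2) holds when either of $\tau_E,\tau_U$ equals 1 and the other is large. With $p=0$, it holds when $\tau_E=\tau_U=1$. ∎

**Proof of Theorem 2.** *Part 1.* Since $c_i=f'(\bar D_i)\le c_1<p'$, consumer 1 attains the minimum in (2).

At any price $q>c_i$, consumers $i$ and $N$ retain the same consumption $Q<\bar D_i$. It solves $f'(Q)=q$, or equals $0$ if $q\ge f'(0)$. Moreover, $s_i(q)$ is the average of the increasing function $q-f'$ over $[Q,\bar D_i]$. Hence $s_i\le s_N$ everywhere, and so $\sigma_i\le\sigma_N$. Consumer $N$ therefore attains the maximum in (2). Dividing (2) by $\bar D_1(p-c_1)$ proves the claim.

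A perfectly fair season has a common price above $c_1$, because consumer 1 provides energy. Such a season thus exists exactly when $\Gamma(p)<1$ for some $p>c_1$.

*Part 2.* Consumer $N$ can provide $\bar D_N-\bar D_1$ at cost $f(\bar D_N)-f(\bar D_1)\le c_1(\bar D_N-\bar D_1)$. Together with $d_N\le\bar D_N$, this gives
$$s_N(p)\ge(1-1/r)(p-c_1)$$
for $p>c_1$. The inequality is trivial for $p\le c_1$. Its right side is affine, so it also bounds $\sigma_N$ from below. Hence $\Gamma(p)\ge r-1$.

For sharpness, let $f'$ interpolate linearly between the values $2,\ 2-\varepsilon,\ 1,\ 1-\varepsilon$ at the points $0,\ \bar D_1-\varepsilon,\ \bar D_1,\ \bar D_N$. Then $c_1=1$, and $s_N(2)$ is the average of $2-f'$ over $[0,\bar D_N]$. Therefore $\Gamma(2)\le rs_N(2)\to r-1$ as $\varepsilon\downarrow0$. Scaling $f$ and the price together preserves $\Gamma$, so we can also ensure $\pi>c_1$.

*Part 3.* In the stylized model,
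$$s_N(p)=\max\Big\{0,\ \frac{p-c_N}2,\ p-b+\frac{a\bar D_N}2\Big\}.$$
This function is convex and so equals $\sigma_N$. Writing $p=b-a\bar D_1\kappa$ with $\kappa<1$, we obtain
$$\Gamma=\frac{r(r-\kappa)}{2(1-\kappa)}\quad\text{for }0\le\kappa<1,\qquad\Gamma=\frac{r(r/2-\kappa)}{1-\kappa}\quad\text{for }\kappa\le0.$$
The first expression increases in $\kappa$ from $r^2/2$. The second moves monotonically from $r^2/2$ to $r$ as $\kappa$ falls from $0$ to $-\infty$. The infimum is thus $\min\{r^2/2,r\}$, which is below 1 exactly when $r<\sqrt2$.

In that case, for $\kappa\ge0$, we have $\Gamma<1$ exactly when $\kappa<(2-r^2)/(2-r)$. This identifies the infimum of the perfectly fair prices. Profit can be positive exactly when $\pi$ exceeds it. ∎

The remaining proofs use three lemmas.

**Lemma 2 (Staggering Calls).** *Suppose price sequences of length $T$ give every consumer the same admissible ratio $\theta$. Each consumer's prices can be reordered so that the quota holds in every event, without changing any metric.*

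*Proof.* Call the difference between the largest and smallest entries of a vector its range. Each dispatch vector has range at most $\bar D_N$. Take two vectors with this property, sort one increasingly and the other decreasingly, and add them. Their increments between any two positions have opposite signs, so the sum also has range at most $\bar D_N$. By induction, the event totals can be given range at most $\bar D_N$. Each total is then at most their mean $\theta\sum_i\bar D_i$ plus $\bar D_N$. ∎

For a consumer $i$ in the stylized model, define
$$x=\frac{\bar D_i}{\bar D_1},\quad y_t=\frac{D_{it}}{\bar D_i},\quad m=\frac{\sum_ty_t^2}{\sum_ty_t},\quad\kappa=\frac{b-\bar p_i}{a\bar D_1},\quad w=\frac{U_i}{a\bar D_1^2e_i}.$$
Here $m$ measures the depth of calls. By the Cauchy–Schwarz inequality, $e_i\le m\le1$, with $m=e_i$ only if $y$ is constant. Perfect fairness means that $e_i$, $\kappa$, and $w$ are common to all consumers.

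**Lemma 3 (Inducible Dispatch).** *A nonzero $y\in[0,1]^T$ can be induced with a given $\kappa$ if and only if either $\kappa=x(1-m)$, or $\kappa<x(1-m)$ and some $y_t=1$. In both cases,*
$$w=x(x-\kappa)-\tfrac12x^2m\ \ge\ \tfrac12x(x-\kappa),\tag{8}$$
*with equality exactly when $\kappa=x(1-m)$.*

*Proof.* An amount $y_t\in(0,1)$ requires the price $b-a\bar D_i(1-y_t)$, while $y_t=1$ is induced by exactly the prices at or above $b$. Thus $\bar p_i$ equals $b-a\bar D_i(1-m)$ plus an excess. The excess can be any nonnegative number if some $y_t=1$, and it is zero otherwise.

Cost per unit of energy is $c_i+a\bar D_im/2$. Subtracting it from $\bar p_i$ gives the identity in (8). The inequality follows from $xm\le x-\kappa$. ∎

**Lemma 4 (Depths Under Perfect Fairness).** *In a perfectly fair season of the stylized model with ratio $\theta$, consumer 1 is fully dispatched in some event, and*
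$$\theta<m_1\le r(2-r)m_N-2(r-1)\le2-r^2.\tag{9}$$

*Proof.* Suppose consumer 1 is never fully dispatched. Lemma 3 then gives $1-\kappa=m_1>0$ and
$$w_1=\tfrac12(1-\kappa)<\tfrac12r(r-\kappa)\le w_N,$$
a contradiction.

Next, $w_1=w_N$ and (8) give $m_1=2(r-1)\kappa+2-2r^2+r^2m_N$. Substituting $\kappa\le r(1-m_N)$ proves the middle inequality of (9). Since $m_1>0$, this forces $r<2$, and $m_N\le1$ then gives the last inequality. In particular, $m_1<1$. Consumer 1's vector has an entry equal to 1, so it cannot be constant, and $m_1>\theta$. ∎

**Proof of Theorem 3.** *Necessity.* If $T=1$, then $m_1=\theta$, contradicting (9). Let $T\ge2$ and $h=T\theta$. Since consumer 1 is fully dispatched at least once, $h\in[1,T]$. The Cauchy–Schwarz inequality applied to the other $T-1$ events gives
$$hm_1\ge1+\frac{(h-1)^2}{T-1}.$$
The maximum of $\sum_ty_t^2$ over $\{y\in[0,1]^T:\sum_ty_t=h\}$ occurs at a vertex, which has at most one fractional entry. Hence
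$$hm_N\le g(h):=\lfloor h\rfloor+(h-\lfloor h\rfloor)^2.$$
Multiplying the middle inequality of (9) by $h$ yields
$$F(h):=r(2-r)g(h)-2(r-1)h-1-\frac{(h-1)^2}{T-1}\ge0.$$

If $T=2$, then $g(h)=1+(h-1)^2$ on $[1,2]$. Since $r(2-r)<1$, we get $F(h)<0$, a contradiction. Thus $T\ge3$.

By (9), $1<r<\sqrt2$, so $r(2-r)>1/2\ge1/(T-1)$. Consequently, $F$ is a convex quadratic on each closed interval between consecutive integers. Some integer $k\in[T]$ therefore satisfies
$$0\le F(k)=(2-r^2)k-1-\frac{(k-1)^2}{T-1},$$
which rearranges to (3).

*Sufficiency.* Consider the convex set of vectors $y\in[0,1]^T$ with first entry 1 and sum $k$. It contains a zero–one vector, for which $m=1$. It also contains the vector whose other entries are equal, for which
$$m=\frac{k+T/k-2}{T-1}\le2-r^2.$$
By continuity, each consumer can be assigned a vector in this set with $m=2-r^2/x^2\in[2-r^2,1]$. Lemma 3 induces it with $\kappa=0$, and (8) gives $w=r^2/2$ for every consumer. Lemma 2 enforces the quota. ∎

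**Proof of Theorem 4.** *Necessity.* The volume bound is part of (9). From (8) and $m_1>\theta$,
$$\tfrac12r(r-\kappa)\le w<1-\kappa-\tfrac12\theta.$$
Comparing the outer terms gives $(2-r)\kappa<2-r^2-\theta$, which is the price bound.

*Sufficiency.* The hypotheses give $0\le\kappa<1$ and allow a choice of $w$ with
$$\tfrac12r(r-\kappa)<w<1-\kappa-\tfrac12\theta.$$
The functions $x(x-\kappa)/2$ and $x(x-\kappa)-\theta x^2/2$ increase on $[1,r]$. So $w$ lies strictly between them for every $x\in[1,r]$. For each consumer, the value $m$ that solves the identity in (8) therefore satisfies
$$\theta<m<1-\kappa/x\le1.$$

Consider vectors in $[0,1]^T$ with first entry 1 and sum $h=T\theta$. Their depths include every value between $(h+T/h-2)/(T-1)$ and $g(h)/h$. These endpoints tend to $\theta$ and $1$ as $T\to\infty$, so all the required depths are available for large $T$. Lemma 3 supplies the prices, and Lemma 2 enforces the quota. ∎

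**Proof of Theorem 5.** *Part 1.* Lemma 3 applied to consumer 1 gives
$$\kappa\le1-m_1\le1-\theta,\quad\text{that is,}\quad\bar p\ge c_1+a\theta\bar D_1.\tag{10}$$
Equality forces $m_1=\theta$. Consumer 1 then provides $\theta\bar D_1<\bar D_1$ in every event, which requires the stated price. The utility bound is (8) with $\kappa=1-\theta$.

To attain (10), set $\kappa=1-\theta$ and fix a consumer. Move $y$ along a segment from the constant vector $\theta$ to a vector in $[0,1]^T$ with the same sum and first entry 1. Such a vector exists because $1\le T\theta\le T$. Initially, $x(1-m)=x(1-\theta)\ge\kappa$. Either equality holds somewhere on the segment, or the inequality is strict at its end. In both cases, Lemma 3 induces a vector with the required ratio and price. Lemma 2 enforces the quota.

*Part 2.* Inequality (10) holds at every ratio $\theta\in(0,1]$, so
$$\Pi\le\theta(\pi-c_1-a\theta\bar D_1)\sum_i\bar D_i.$$
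The right side is uniquely maximized at $\theta^\dagger$, where Part 1 attains it. Every optimal season therefore has ratio $\theta^\dagger$ and the price of Part 1.

Write $\theta=\theta^\dagger$ and $z=\bar D_i/\bar D_1-1$. Measure money in units of $a\bar D_1^2/2$. In an optimal season, consumer $i$ generates profit $2\theta^2(1+z)$ and has utility at least $\theta(1+z)(\theta+z)$.

In the benchmark, buying $D$ from consumer $i$ yields profit $(\pi-c_i-aD)D$, which peaks at
$$D_i^\dagger=\frac{\pi-c_i}{2a}=\bar D_1(\theta+z/2).$$
The benchmark never buys more than $D_i^\dagger$, since buying less would raise profit and relax the quota. Both the utility $aD^2/2$ and the welfare $(\pi-c_i)D-aD^2/2$ increase on $[0,D_i^\dagger]$. In our units, benchmark utility is thus at most $(\theta+z/2)^2$, and benchmark welfare from consumer $i$ is at most $3(\theta+z/2)^2$.

Subtracting, the gains in consumer $i$'s utility and in that consumer's contribution to social welfare are at least
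$$\theta^2z+\left(\theta-\tfrac14\right)z^2\qquad\text{and}\qquad\theta(3\theta-2)z+\left(\theta-\tfrac34\right)z^2,$$
respectively. Both vanish at $z=0$. For $z>0$, the first is positive when $\theta\ge1/4$, and the second is positive when $\theta\ge3/4$. Since $r>1$, some consumer has $z>0$, and the claims follow. ∎
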